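# A sharp anisotropy threshold for the persistence of smooth equilibrium measures in self-attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kachaiev, Burger, Kabri, Korolev and Roith proved that the interaction energy with kernel $e^{x^\top Dy}$ on the sphere has a minimizer with a smooth positive density whenever $D$ is symmetric positive definite. We show how far the exponential can be perturbed before this fails. Let $\kappa$ be the condition number of $D$ and let $0<\theta\le1$. If $\theta^2(\kappa^2-1)<1$, the density persists under every entire perturbation $g$ for which $\sup_n\theta^{-n}|g^{(n)}(0)|$ is small enough. If $\theta^2(\kappa^2-1)>1$, the strictly positive definite kernel generated by $e^t+\varepsilon\cos(\theta t)$ has only singular stationary measures, for all $\varepsilon\in(-1,1)$ outside a set of Hausdorff dimension zero. On the circle its minimizer is then finitely supported. The results hold in every dimension $d\ge2$, and for $\theta=1$ the threshold is $\kappa=\sqrt2$.

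## 1 Introduction

A basic question about a repulsive particle system is whether its equilibrium spreads over the available space or concentrates on a small set. In mean-field models of transformers the particles are tokens on a sphere, and the question is whether repulsive self-attention prevents them from clustering (Geshkovski et al., 2025; Burger et al., 2025).

We study the energies
$$
\mathcal E_{f,D}(\mu):=\frac12\iint f(x^\top Dy)\,\mu(dx)\mu(dy),\qquad \mu\in\mathcal P(\mathbb S^{d-1}),\quad d\ge2,
$$
where $D$ is symmetric positive definite. We call an entire function $f$ *admissible* if $f_n:=f^{(n)}(0)>0$ for all $n\ge0$. The kernel is then strictly positive definite, and for $D=\lambda I$ the minimizer is the uniform measure.

For $f=\exp$ and arbitrary $D\succ0$, Burger et al. (2025) conjectured that the minimizer has full support. Kachaiev et al. (2026) proved this. They identified the minimizer with the normalized exit law of a killed Brownian motion from an ellipsoid, and deduced that it has a smooth positive density. Full support thus holds for every admissible $f$ when $D$ is isotropic, and for every $D$ when $f$ is the exponential. One might expect it at least for all admissible $f$ close to the exponential. We show that the answer depends on the condition number of $D$.

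The closest results on singular minimizers rely on other mechanisms. Bilyk et al. (2021) proved that, for $D=I$ and analytic $f$, minimizers have support with empty interior if the kernel is not positive definite up to an additive constant. Álvarez-López et al. (2026) obtained singular stationary measures by adding the external potential of a perceptron. Our examples are strictly positive definite and have no external potential.

Perturbations will be measured in the classes
$$
\mathcal F(\eta,\theta):=\{f\text{ admissible}:\ |f_n-1|\le\eta\theta^n\text{ for all }n\ge0\},\qquad 0<\eta<1,\quad 0<\theta\le1,
$$
with the topology of locally uniform convergence on $\mathbb C$. The class $\mathcal F(\eta,\theta)$ contains $e^t+\varepsilon\cos(\theta t)$ for $|\varepsilon|\le\eta$.

**Contributions and outline.** Let $\kappa$ be the condition number of $D$ and let $0<\theta\le1$.

- If $\theta^2(\kappa^2-1)<1$ and $\eta$ is small, every $f\in\mathcal F(\eta,\theta)$ has a minimizer with a smooth positive density (Section 3.1).
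- If $\theta^2(\kappa^2-1)>1$, every stationary measure for $e^t+\varepsilon\cos(\theta t)$ is singular, for all $\varepsilon\in(-1,1)$ outside a set of logarithmic capacity zero (Section 3.3). This is the main result.
- Under the same condition, singular behavior holds on an open dense subset of every $\mathcal F(\eta,\theta)$ (Section 4.1). For these kernels the entropy tends to infinity along every Wasserstein gradient flow trajectory (Section 4.2).

Both directions use an estimate for the Dirichlet problem on an ellipsoid, proved in Section 2. The case $\theta^2(\kappa^2-1)=1$ is not treated.

**Notation.** We take $D=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$, and set
$$
a:=\lambda_1,\qquad b:=\lambda_d,\qquad c:=\sqrt{a^2-b^2}.
$$
Then $\kappa=a/b$, and the threshold is $\theta c=b$. The isotropic case being trivial, we assume $a>b$. Let $\mathbb B$ be the open unit ball, $\Omega:=D\mathbb B$ and $Q(z):=\sum_k z_k^2/\lambda_k^2$, so that $\partial\Omega=\{Q=1\}$.

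On $\mathbb C^d$, the product $x\cdot y=\sum_k x_ky_k$ is bilinear, $|x|$ is the Hermitian norm, and $B(x,m)$ is the closed ball of radius $m$. The normalized surface measure is $\sigma$, and $\|\cdot\|_2$ is the norm of $L^2(\sigma)$. We write $\mathcal H_\ell$ for the complex homogeneous harmonic polynomials of degree $\ell$. The dimension $N_\ell$ of this space grows at most polynomially, and $\sup_{\mathbb S^{d-1}}|H|^2\le N_\ell\|H\|_2^2$ for $H\in\mathcal H_\ell$. See Dai and Xu (2013) for these facts and the Funk–Hecke formula.

For a finite signed measure $\nu$ on the sphere, put
$$
U^f_\nu(x):=\int f(x^\top Dy)\,\nu(dy),\qquad \nu[p]:=\int p(Dy)\,\nu(dy).
$$
We call $U_\nu^f$, restricted to the sphere, the *potential* of $\nu$. Constants $C$ may change from line to line.

## 2 Properties of the equilibrium equation

A probability measure $\mu$ is *stationary* if $\nabla_{\mathbb S^{d-1}}U^f_\mu=0$ on its support. For admissible $f$, we call the pair $(f,D)$ *regular* if its minimizer has a smooth, strictly positive density. We call it *singular* if no probability measure has constant potential. The next proposition explains this name. Its second part repeats the argument of Kachaiev et al. (2026, Section 4.1).

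**Proposition 1 (Constant potentials).** *Let $f$ be admissible.*

1. *The energy has a unique minimizer $\mu_{f,D}$, and it is stationary. Any probability measure with constant potential equals $\mu_{f,D}$.*
2. *If $(f,D)$ is singular, the support of every stationary measure has surface measure zero, and is finite when $d=2$.*
3. *The singular pairs form a relatively open set.*

*Proof.* For a nonzero signed measure $\nu$,
$$
2\mathcal E_{f,D}(\nu)=\sum_{n\ge0}\frac{f_n}{n!}\Big|\int(D^{1/2}y)^{\otimes n}\,\nu(dy)\Big|^2>0,
$$
because polynomials are dense in $C(\mathbb S^{d-1})$. The energy is therefore strictly convex. It is also weakly continuous, so there is a unique minimizer. By the first variation, the minimizer is supported where its potential is smallest, and hence is stationary. If $U_\mu^f$ is constant, then $\mathcal E_{f,D}(\mu')=\mathcal E_{f,D}(\mu)+\mathcal E_{f,D}(\mu'-\mu)$ for every probability measure $\mu'$. This proves part 1.

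In part 2, the support of a stationary $\mu$ lies in the zero set of $|\nabla_{\mathbb S^{d-1}}U^f_\mu|^2$, a real-analytic function that does not vanish identically.

For part 3, take a convergent sequence of nonsingular pairs and corresponding probability measures with constant potentials. Any weak limit point of these measures has constant potential for the limiting pair. ∎

**A weighted estimate on the ellipsoid.** Define $u>0$ by $e^{2u}=(a^2+b^2)/c^2$. Then $e^u\cosh u=a^2/c^2$ and $e^u\sinh u=b^2/c^2$, so
$$
\frac{\cosh^2u}{a^2}-\frac{\sinh^2u}{b^2}=\frac{e^{-2u}}{c^2}.\tag{1}
$$
Every polynomial has a unique expansion $p=\sum_{\ell,j}|z|^{2j}H_{\ell,j}$ with $H_{\ell,j}\in\mathcal H_\ell$. For $r>0$, set $s:=re^u$ and
$$
\|p\|_{(r)}^2:=\sum_{\ell,j}r^{2\ell}s^{4j}\|H_{\ell,j}\|_2^2 .
$$
Let $\mathcal X_r$ be the Hilbert space of formal series with finite norm, and $\mathcal Y_r$ the subspace of series having only terms with $j=0$. The norms increase with $r$. By Cauchy–Schwarz, a series $p\in\mathcal X_r$ converges uniformly on each real ball $\{|z|\le r'\}$ with $r'<r$, and is bounded there by $C\|p\|_{(r)}$.

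The decomposition in the next lemma is classical; see Khavinson and Shapiro (1992), and Armitage (2004) for growth estimates. The idea of estimating it through positivity of $Q$ on the real sphere comes from Render (2008). We add an exponential weight in the degree, in the manner of Combes and Thomas (1973), which allows every $r>c$.

**Lemma 2 (Harmonic projection).** *Multiplication by each coordinate $z_k$ is bounded on every $\mathcal X_r$. Every polynomial can be written uniquely as $p=\Pi p+(Q-1)q$, where $\Pi p$ and $q$ are polynomials and $\Pi p$ is harmonic. For $r>c$, the map $\Pi$ extends to a bounded operator $\mathcal X_r\to\mathcal Y_r$.*

*Proof.* On restrictions of polynomials to the sphere, let $L$ act as multiplication by $\ell$ on $\mathcal H_\ell$. If $p_n$ denotes the homogeneous part of degree $n$, then
$$
\|p\|_{(r)}^2=\sum_ns^{2n}\|e^{-uL}p_n\|_2^2.\tag{2}
$$
Let $X_k$ be multiplication by the $k$th coordinate on $L^2(\sigma)$. It maps $\mathcal H_\ell$ into $\mathcal H_{\ell-1}\oplus\mathcal H_{\ell+1}$, so $X_k=A_k+A_k^*$, where $A_k$ lowers $\ell$ by one. Put
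$$
V_k:=i^LX_ki^{-L}=i(A_k^*-A_k).
$$
The operators $X_k$ and $V_k$ are self-adjoint, and $\sum_kX_k^2=\sum_kV_k^2=I$. Moreover,
$$
W_k:=e^{-uL}X_ke^{uL}=e^uA_k+e^{-u}A_k^*=\cosh u\,X_k+i\sinh u\,V_k .
$$
Thus $\|W_k\|\le e^u$, and (2) gives the first assertion. By (1),
$$
\operatorname{Re}\sum_k\lambda_k^{-2}\langle W_k^2v,v\rangle
=\sum_k\lambda_k^{-2}\big(\cosh^2u\,\|X_kv\|_2^2-\sinh^2u\,\|V_kv\|_2^2\big)
\ge\frac{e^{-2u}}{c^2}\|v\|_2^2 .
$$
Apply this to $v=e^{-uL}q_n$ for a polynomial $q$, multiply by $s^{2n+4}$ and sum over $n$. Since $\||z|^2q\|_{(r)}=s^2\|q\|_{(r)}$, we obtain
$$
\operatorname{Re}\big\langle(Q-1)q,|z|^2q\big\rangle_{(r)}\ge s^2\Big(\frac{r^2}{c^2}-1\Big)\|q\|_{(r)}^2 .
$$
Harmonic polynomials are orthogonal to $|z|^2q$. Hence, if $p-(Q-1)q$ is harmonic and $r>c$, then
$$
\|q\|_{(r)}\le\frac{c^2}{r^2-c^2}\,\|p\|_{(r)} .\tag{3}
$$
Taking $p=0$ shows that $q\mapsto\Delta((Q-1)q)$ is injective. It is therefore bijective on the polynomials of degree at most $n$, for each $n$. This gives the decomposition. The bound on $\Pi$ follows from (3) and the boundedness of multiplication by $Q$. ∎

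Fix $R>a$ from now on. By continuity, $\Pi p=p$ on $\partial\Omega$ for every $p\in\mathcal X_R$.

**An operator form of the equation.** Let $f$ be entire, with a bounded and possibly complex sequence $(f_n)$. Define a linear map $\Psi_f$ by
$$
\Psi_fH:=\sum_{j\ge0}\frac{f_{\ell+2j}}{4^j\,j!\,(\ell+d/2)_j}\,|z|^{2j}H,\qquad H\in\mathcal H_\ell,\tag{4}
$$
where $(\cdot)_j$ is the rising factorial. The Funk–Hecke formula reads
$$
\int f(x\cdot z)H(x)\,\sigma(dx)=\frac{\Psi_fH(z)}{2^\ell(d/2)_\ell}.\tag{5}
$$
Different spaces $\mathcal H_\ell$ have orthogonal images under $\Psi_f$. For $0<\theta\le1$, formula (4) therefore gives
$$
\|\Psi_fh\|_{(r)}\le C_r\Big(\sup_n\theta^{-n}|f_n|\Big)\|h\|_{(\theta r)} .\tag{6}
$$
Expanding the potential in spherical harmonics and using (5), we find that for every finite signed measure $\nu$,
$$
U^f_\nu\equiv1\quad\Longleftrightarrow\quad\nu[\Psi_fh]=h(0)\ \text{ for all harmonic polynomials }h.\tag{7}
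$$
The identity on the right then extends to all $h\in\mathcal Y_R$.

Set $T_f:=\Pi\Psi_f$. This operator is bounded on $\mathcal Y_r$ for every $r>c$.

**Lemma 3 (Invertibility).** *Suppose that $(f_n)$ is bounded and $\liminf_n|f_n|>0$. On $\mathcal Y_r$ with $r>c$, the operator $T_f$ is a compact perturbation of the diagonal operator that multiplies $\mathcal H_\ell$ by $f_\ell$. If $T_f$ is invertible on $\mathcal Y_R$, it is invertible on $\mathcal Y_r$ for all $c<r\le R$. This is the case for $f=\exp$.*

*Proof.* The term $j=0$ in (4) gives the diagonal operator. The remaining terms have norm $O(1/(\ell+1))$ on $\mathcal H_\ell$, so they define a compact operator. Hence $T_f$ is Fredholm of index zero. If it is invertible on $\mathcal Y_R$, its range in $\mathcal Y_r$ is closed and contains the dense subspace $\mathcal Y_R$. It is then onto, and thus invertible.

Suppose that $h\in\mathcal Y_R$ and $T_{\exp}h=0$. By (5) and locally uniform convergence, $v=\Psi_{\exp}h$ solves $\Delta v=v$ in $\{|z|<R\}$. It vanishes on $\partial\Omega$, and hence in $\Omega$ by the maximum principle. On a small centered sphere, its spherical harmonic components are positive multiples of those of $h$. So $h=0$, and $T_{\exp}$ is invertible on $\mathcal Y_R$. ∎

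When $T_f$ is invertible on $\mathcal Y_R$, put $S_f:=T_f^{-1}\Pi$. This defines mutually compatible bounded operators $\mathcal X_r\to\mathcal Y_r$ for $c<r\le R$, and
$$
p=\Psi_fS_fp\ \text{ on }\partial\Omega,\qquad p\in\mathcal X_R.\tag{8}
$$
Together with (7), this yields
$$
U_\nu^f\equiv1\quad\Longrightarrow\quad\nu[p]=(S_fp)(0)\ \text{ for all }p\in\mathcal X_R.\tag{9}
$$
The functional $p\mapsto(S_fp)(0)$ is defined whether or not it is represented by a measure.

## 3 Regular and singular minimizers

Here is an informal explanation of the threshold, which is not used in the proofs. The exit law is a point source at the origin swept onto $\partial\Omega$. A perturbation of the kernel responds to the focal points $\pm ce_1$ of the ellipsoid and creates new sources within distance $\theta c$ of the origin. If $\theta c<b$, these lie in $\Omega$ and can also be swept onto the boundary. The perturbation $\cos(\theta t)$ places sources on the shortest axis, so they leave $\Omega$ when $\theta c>b$. The comparison of $c$ with $b$ also governs the Rayleigh hypothesis for scattering by an ellipse (van den Berg and Fokkema, 1979).

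### 3.1 Persistence of the density below the threshold

**Theorem 4 (Regular regime).**

1. *Let $0<\theta\le1$ and $\theta^2(\kappa^2-1)<1$. There is $\eta_0>0$, depending on $D$ and $\theta$, such that $(f,D)$ is regular for all $f\in\mathcal F(\eta,\theta)$ with $\eta\le\eta_0$. The densities of $\mu_{f,D}$ and $\mu_{\exp,D}$ differ by $O(\eta)$ in every $C^k$ norm.*
2. *Let $\kappa<\sqrt2$ and let $\eta\in(0,1)$ be arbitrary. There is $\beta_0>0$, depending on $D$ and $\eta$, such that $(f,\beta D)$ is regular for all $f\in\mathcal F(\eta,1)$ and $0<\beta\le\beta_0$.*

*Proof.* For part 1, choose $r\in(c,R)$ with $r_0:=\theta r<b$. Write $\Psi=\Psi_{\exp}$, $S=S_{\exp}$ and $g=f-\exp$.

Let $K(z,y)$ be the Poisson kernel of $\Delta-1$ in $\Omega$, normalized so that solutions satisfy $v(z)=\int K(z,y)v(Dy)\,\sigma(dy)$. By elliptic regularity and Hopf's lemma, it is smooth and strictly positive on $\Omega\times\mathbb S^{d-1}$. The sphere of radius $r_0$ lies in $\Omega$. Each $\phi\in L^2(\sigma)$ therefore defines a measure $\nu_\phi$ with density
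$$
y\longmapsto\int\phi(\omega)K(r_0\omega,y)\,\sigma(d\omega),
$$
and this density has $C^k$ norm at most $C_k\|\phi\|_2$.

Put $Jh(\omega):=(\Psi h)(r_0\omega)$. By (4), $J$ acts on $\mathcal H_\ell$ as $r_0^\ell$ times a factor between $1$ and a constant independent of $\ell$. It thus extends to an isomorphism $\mathcal Y_{r_0}\to L^2(\sigma)$. The Poisson formula gives $\nu_\phi[\Psi h]=\int\phi\,Jh\,d\sigma$ for $h\in\mathcal Y_R$. Applying (8) to $p=\Psi_gh$, we get
$$
\nu_\phi[\Psi_fh]=\int\phi\,J(I+S\Psi_g)h\,d\sigma\tag{10}
$$
for every harmonic polynomial $h$. By Lemma 3 and (6),
$$
\|S\Psi_gh\|_{(r_0)}\le\|S\Psi_gh\|_{(r)}\le C\eta\|h\|_{(r_0)} .
$$
For small $\eta$, the operator $I+S\Psi_g$ is therefore invertible on $\mathcal Y_{r_0}$. By the Riesz representation theorem, there is a unique $\phi_f$ for which the right side of (10) equals $h(0)$ for all $h$.

The function $\phi_f$ is real, since all the operators preserve real functions. The Neumann series gives $\|\phi_f-\phi_{\exp}\|_2\le C\eta$, and $\phi_{\exp}$ is a positive constant. The density of $\nu_{\phi_f}$ is thus within $C_k\eta$, in $C^k$, of a fixed strictly positive function. Its potential is $1$ by (7). For small $\eta$ we normalize $\nu_{\phi_f}$ and apply Proposition 1.

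For part 2, choose $r\in(c,b)$ and regard the kernel as that of the pair $(f(\beta\,\cdot),D)$, with $\beta\le1$. On $\mathcal H_\ell$, write
$$
\Psi_{f(\beta\,\cdot)}H=f_\ell\beta^\ell(H+GH).
$$
Since $f_{\ell+2j}/f_\ell\le(1+\eta)/(1-\eta)$, formula (4) gives $\|Gh\|_{(r)}\le C\beta^2\|h\|_{(r)}$, uniformly in $f$. Define $\nu_\phi$ as before, now with the Poisson kernel of $\Delta$ and the sphere of radius $r$. Then
$$
\nu_\phi[h+Gh]=\int\phi(\omega)\,\big((I+\Pi G)h\big)(r\omega)\,\sigma(d\omega).
$$
For small $\beta$, there is a real $\phi$ with $\|\phi-1\|_2\le C\beta^2$ for which this equals $h(0)$ for all $h$. The measure $\nu_\phi$ has a smooth positive density, and its potential is constant by (5). Proposition 1 applies again. ∎

### 3.2 The exit law in the complex domain

The counterexample needs a lower bound on the Laplace transform of the unperturbed minimizer. We use the following results of Kachaiev et al. (2026, Section 3). There is a measure $\nu_D=w\,\sigma$, with $w$ smooth and positive, such that $U^{\exp}_{\nu_D}\equiv1$. For smooth $\varphi$,
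$$
\int\varphi\,d\nu_D=v(0),\quad\text{where }\operatorname{div}(D^{-2}\nabla v)=v\text{ in }\mathbb B\text{ and }v=\varphi\text{ on }\mathbb S^{d-1}.\tag{11}
$$

Define
$$
M_0(x):=\int e^{x\cdot Dy}\,\nu_D(dy),\qquad\Sigma:=\{x\in\mathbb C^d:x\cdot x=1\}.
$$
The entire function $M_0$ solves $\mathcal AM_0=M_0$, where $\mathcal A:=\sum_k\lambda_k^{-2}\partial_k^2$.

Every point of $\Sigma$ has the form $\omega\cosh\tau+i\omega'\sinh\tau$, with $\tau\ge0$ and real orthonormal $\omega,\omega'$. It thus lies on a complexified great circle. Consequently, an identity between entire functions on the real sphere also holds on $\Sigma$. In particular, $M_0=1$ on $\Sigma$.

Let $\tau_0:=\operatorname{artanh}(b/a)$, and let $\mathcal T$ be the connected open subset of $\Sigma$ on which $\tau<\tau_0$. The next proof adapts the complex deformation method of Aguilar and Combes (1971), with rotations in place of dilations.

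**Proposition 5 (Holomorphic extension).** *The density $w$ extends holomorphically to $\mathcal T$. For every $\xi\in\mathcal T$ with $w(\xi)\ne0$,*
$$
\lim_{\rho\to\infty}\rho^{-1}\log|M_0(\rho D^{-1}\xi)|=1.\tag{12}
$$

*Proof.* Fix $\tau\in(0,\tau_0)$ and real orthonormal $\omega,\omega'$. Put $Y(y):=((\omega+i\omega')\cdot y)^\ell\in\mathcal H_\ell$. Let $O_\alpha$ be the rotation through the angle $\alpha$ in the plane of $\omega,\omega'$, oriented so that $Y\circ O_\alpha=e^{i\ell\alpha}Y$. We allow complex $\alpha$ with $|\operatorname{Im}\alpha|\le\tau$. For real $y$,
$$
|\operatorname{Re}O_\alpha y|\ge|y|,\qquad|\operatorname{Im}O_\alpha y|\le\tanh\tau\,|\operatorname{Re}O_\alpha y| .
$$
The complex symmetric matrix $B_\alpha:=O_\alpha^\top D^{-2}O_\alpha$ therefore satisfies
$$
\operatorname{Re}(y^\top B_\alpha y)=|D^{-1}\operatorname{Re}O_\alpha y|^2-|D^{-1}\operatorname{Im}O_\alpha y|^2\ge\big(a^{-2}-b^{-2}\tanh^2\tau\big)|y|^2,
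$$
and the last constant is positive. By the Lax–Milgram theorem, the problem
$$
\operatorname{div}(B_\alpha\nabla v_\alpha)=v_\alpha\ \text{ in }\mathbb B,\qquad v_\alpha=Y\ \text{ on }\mathbb S^{d-1}
$$
has a unique solution in $H^1(\mathbb B)$, and this solution depends holomorphically on $\alpha$. Interior estimates show that $v_\alpha(0)$ is holomorphic as well, with
$$
|v_\alpha(0)|\le C\|Y\|_{H^1(\mathbb B)}\le C(\ell+1).
$$
Here $C$ is independent of $\alpha,\ell,\omega,\omega'$.

For real $\alpha$, uniqueness gives $v_\alpha=e^{-i\ell\alpha}v_0\circ O_\alpha$. Hence $v_\alpha(0)=e^{-i\ell\alpha}v_0(0)$ throughout the strip. Taking $\alpha=i\tau$ and using (11), we obtain
$$
\Big|\int Yw\,d\sigma\Big|\le C(\ell+1)e^{-\ell\tau}.
$$
The same bound holds for every $Y\circ O$ with $O\in O(d)$. Let $w_\ell\in\mathcal H_\ell$ be the components of $w$. Schur orthogonality and $\sup_{\mathbb S^{d-1}}|Y|=1$ give
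$$
\int_{O(d)}\Big|\int(Y\circ O)\,w\,d\sigma\Big|^2dO=\frac{\|Y\|_2^2\|w_\ell\|_2^2}{N_\ell}\ge\frac{\|w_\ell\|_2^2}{N_\ell^2}.
$$
It follows that $\sup_{\mathbb S^{d-1}}|w_\ell|\le C(\ell+1)N_\ell^{3/2}e^{-\ell\tau}$. On a great circle, $w_\ell$ is a trigonometric polynomial of degree at most $\ell$, so
$$
|w_\ell(\omega\cosh t+i\omega'\sinh t)|\le e^{\ell t}\sup_{\mathbb S^{d-1}}|w_\ell|,\qquad t\ge0.
$$
Since $\tau<\tau_0$ was arbitrary, $\sum_\ell w_\ell$ converges absolutely and locally uniformly on $\mathcal T$.

Finally, the Funk–Hecke formula, continued to $\Sigma$, gives
$$
M_0(\rho D^{-1}\xi)=\sum_\ell\gamma_\ell(\rho)w_\ell(\xi),\qquad\gamma_\ell(\rho):=\int e^{\rho y_1}P_\ell(y_1)\,\sigma(dy).
$$
Here $P_\ell$ is the zonal polynomial, with $|P_\ell|\le P_\ell(1)=1$ on $[-1,1]$. We have $|\gamma_\ell|\le\gamma_0$, and as $\rho\to\infty$ we have $\gamma_\ell/\gamma_0\to1$ and $\gamma_0(\rho)=e^{\rho+o(\rho)}$. Dominated convergence yields $M_0(\rho D^{-1}\xi)/\gamma_0(\rho)\to w(\xi)$, which proves (12). ∎

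We will apply this near the direction
$$
x_*:=e_1+ie_d .
$$
It satisfies $x_*\cdot x_*=0$, and
$$
Dx_*/c=e_1\cosh\tau_0+ie_d\sinh\tau_0\in\overline{\mathcal T}.\tag{13}
$$

**Lemma 6 (Control by Cauchy data).** *There are $C_0\ge1$ and $\delta_0\in(0,1)$ with the following property. If $M$ is entire, $\mathcal AM=M$, $x\in\Sigma\cap B(\rho x_*,\delta_0\rho)$ and $1\le m\le\delta_0\rho$, then*
$$
\sup_{B(x,m)}|M|\le e^{C_0m}\sup_{\Sigma\cap B(x,C_0m)}\big(|M|+|\nabla M|\big).
$$

*Proof.* Consider the hypersurfaces
$$
\Gamma_{n,\chi}:=\{(t,v)\in\mathbb C\times\mathbb C^d:n\cdot v+\chi\,v\cdot v=0\}.
$$
The hyperplane $\Gamma_{x_*,0}$ is noncharacteristic for $\partial_t^2-\mathcal A$, because $x_*^\top D^{-2}x_*=a^{-2}-b^{-2}\ne0$. For $(n,\chi)$ near $(x_*,0)$, use $n\cdot v+\chi\,v\cdot v$ as a coordinate in place of $v_1$. On a fixed polydisc, the transformed operator has uniformly bounded holomorphic coefficients. The coefficient of the second derivative in the new coordinate is bounded away from zero.

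In this situation, the linear Cauchy–Kovalevskaya theorem gives a unique holomorphic solution on a fixed smaller polydisc, bounded by a fixed multiple of the supremum of its Cauchy data (Hörmander, 1983, Theorem 9.4.5, after subtracting the data). Hence there are $\alpha\in(0,1)$ and $C$, uniform for $(n,\chi)$ near $(x_*,0)$, such that every entire solution of $\partial_t^2V=\mathcal AV$ satisfies
$$
\sup_{B(0,\alpha)}|V|\le C\sup_{\Gamma_{n,\chi}\cap B(0,1)}\big(|V|+|\nabla V|\big).
$$
Apply this with
$$
V(t,v)=e^{mt/\alpha}M(x+mv/\alpha),\qquad n=x/\rho,\qquad\chi=m/(2\alpha\rho).
$$
These parameters are allowed when $\delta_0$ is small, and $\Gamma_{n,\chi}$ is exactly the set where $x+mv/\alpha\in\Sigma$. The resulting constant is at most $C(1+m/\alpha)e^{m/\alpha}$. Since $m\ge1$, this is at most $e^{C_0m}$ for a suitable $C_0\ge1/\alpha$. ∎

Although $M_0$ is constant on $\Sigma$, it must be exponentially large on the quadric $i\theta\Sigma=\{x\cdot x=-\theta^2\}$, which is asymptotic to $\Sigma$.

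**Proposition 7 (Growth on a second quadric).** *Let $\theta>0$ and $\delta>0$. For all sufficiently large $\rho$, there is $x\in i\theta\Sigma\cap B(\rho x_*,\delta\rho)$ with $|M_0(x)|>e^{(c-\delta)\rho}$.*

*Proof.* We may assume $\delta<\min(c,\delta_0)$. Suppose that, along a sequence $\rho\to\infty$,
$$
|M_0|\le\Lambda:=e^{(c-\delta)\rho}\quad\text{on }i\theta\Sigma\cap B(\rho x_*,\delta\rho).
$$
The constants below are independent of $\rho$.

We first bound the Cauchy data on $\Sigma$. Let $x\in\Sigma\cap B(\rho x_*,\delta\rho/2)$, so that $|x_1|\ge\rho/2$ and $|x|\le2\rho$. The equation $1+2tx_1+t^2=-\theta^2$ has a root $t_0$ with $|t_0|$ comparable to $1/\rho$. For large $\rho$, we thus have $|M_0(x+t_0e_1)|\le\Lambda$. Cauchy's estimates give
$$
|M_0(x+t_0e_1)-1-t_0\partial_1M_0(x)|\le2|t_0|^2\sup_{B(x,1)}|M_0| .
$$
Since $M_0$ is constant on $\Sigma$, its gradient at $x$ is a multiple of $x$. Hence $|\nabla M_0(x)|\le4|\partial_1M_0(x)|$, and
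$$
|\nabla M_0(x)|\le C\rho\Lambda+\frac C\rho\sup_{B(x,1)}|M_0| .
$$
Let $F(t)$ be the supremum of $1+|\nabla M_0|$ over $\Sigma\cap B(\rho x_*,t)$. Lemma 6 with $m=1$ yields
$$
F(t)\le C\rho\Lambda+\frac C\rho F(t+C_0),\qquad1\le t\le\delta\rho/2 .
$$
Starting at $t=\delta\rho/4$, iterate this $N=\lfloor\delta\rho/(4C_0)\rfloor$ times. The definition of $M_0$ gives $F(\delta\rho/2)\le e^{C\rho}$. For large $\rho$, therefore,
$$
F(\delta\rho/4)\le2C\rho\Lambda+(C/\rho)^Ne^{C\rho}\le3C\rho\Lambda .
$$

Next apply Lemma 6 at the point $\sqrt{\rho^2+1}\,e_1+i\rho e_d\in\Sigma$, which is within $1/\rho$ of $\rho x_*$, with $m=\delta\rho/(8C_0)$. Setting $\delta_1:=\delta/(16C_0)$, we obtain for large $\rho$ in our sequence
$$
|M_0|\le3C\rho\Lambda e^{\delta\rho/8}\le e^{(c-\delta/2)\rho}\quad\text{on }B(\rho x_*,\delta_1\rho).\tag{14}
$$

The holomorphic function $w$ is positive on the real sphere, so its zero set is nowhere dense in $\mathcal T$. By (13), there is $\xi\in\mathcal T$ with $w(\xi)\neq0$ and $|cD^{-1}\xi-x_*|<\delta_1$. Proposition 5 gives $|M_0(c\rho D^{-1}\xi)|=e^{c\rho+o(\rho)}$, contradicting (14). ∎

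### 3.3 Loss of the density above the threshold

Lemma 2 bounds the growth rate in the direction $x_*$ by $c$, also for the perturbed kernels. Proposition 7 shows that this rate is attained at $\varepsilon=0$. The maximum principle in $\varepsilon$ will force it to be attained for almost all $\varepsilon$, whereas a measure with constant potential allows a rate of at most $b/\theta$.

We use the Brelot–Cartan theorem (Ransford, 1995, Theorem 3.4.3). It states that if subharmonic functions $\psi_j$ on a plane domain are locally uniformly bounded above, then the upper semicontinuous regularization of $\limsup_j\psi_j$ is subharmonic and equals $\limsup_j\psi_j$ outside a Borel polar set. Borel polar sets have logarithmic capacity zero, and hence Hausdorff dimension zero.

**Theorem 8 (Singular regime).** *Let $0<\theta\le1$ and $\theta^2(\kappa^2-1)>1$. Let $P$ be a real polynomial and set*
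$$
f^\varepsilon(t):=e^t+\varepsilon\big(\cos(\theta t)+P(t)\big).
$$
*There is a Borel polar set $Z$, depending on $D$, $\theta$ and $P$, such that for $\varepsilon\in(-1,1)\setminus Z$ no finite signed measure $\nu$ satisfies $U_\nu^{f^\varepsilon}\equiv1$.*

*In particular, $(e^t+\varepsilon\cos(\theta t),D)$ is singular for all $\varepsilon\in(-1,1)$ outside a relatively closed set of Hausdorff dimension zero. For these $\varepsilon$, the support of every stationary measure, including the minimizer, has surface measure zero, and is finite if $d=2$.*

*Proof.* Let $\varepsilon$ range over the open complex unit disc $\mathbb D$. The diagonal operator with entries $1+\varepsilon\theta^\ell\cos(\ell\pi/2)$ is invertible. By Lemma 3, $T_{f^\varepsilon}$ differs from it by a compact operator, since $P$ changes only finitely many diagonal entries. Both operators are affine in $\varepsilon$, and $T_{f^0}$ is invertible.

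By the analytic Fredholm theorem (Reed and Simon, 1980, Theorem VI.14), $T_{f^\varepsilon}$ is invertible on $\mathcal Y_R$ for $\varepsilon$ in a domain $\mathbb D'\ni0$ whose complement in $\mathbb D$ is discrete. By Lemma 3, the operators $S_{f^\varepsilon}:\mathcal X_r\to\mathcal Y_r$ are then defined and holomorphic on $\mathbb D'$ for every $r\in(c,R]$.

*The upper bound.* Put $E_x(z):=e^{x\cdot z}$. The polynomial $(x_*\cdot z)^n$ is harmonic and bounded by $1$ on the sphere, so $\|E_{\rho x_*}\|_{(r)}\le e^{r\rho}$. Multiplication by the coordinates is bounded on $\mathcal X_r$, and $E_x=E_{x-\rho x_*}E_{\rho x_*}$. Therefore
$$
\|E_x\|_{(r)}\le\exp\big(r\rho+C_r|x-\rho x_*|\big).\tag{15}
$$
Define
$$
M_\varepsilon(x):=(S_{f^\varepsilon}E_x)(0),\qquad\varepsilon\in\mathbb D'.
$$
This is holomorphic in $\varepsilon$. By (9), it agrees at $\varepsilon=0$ with the function $M_0$ of Section 3.2.

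*The maximum principle.* Proposition 7 provides $\rho_j\to\infty$ and $x_j\in i\theta\Sigma$ such that
$$
x_j/\rho_j\to x_*,\qquad\liminf_j\rho_j^{-1}\log|M_0(x_j)|\ge c .
$$
The functions $\psi_j(\varepsilon):=\rho_j^{-1}\log|M_\varepsilon(x_j)|$ are subharmonic on $\mathbb D'$. By (15), they are locally uniformly bounded above, and $\psi:=\limsup_j\psi_j\le r$ for every $r\in(c,R]$. Thus $\psi\le c$ on $\mathbb D'$, while $\psi(0)=c$.

The regularization of $\psi$ is subharmonic and attains its maximum at $0$, so it is identically $c$. Hence
$$
\psi(\varepsilon)=c\quad\text{outside a Borel polar set }Z_1.\tag{16}
$$
Set $Z:=Z_1\cup(\mathbb D\setminus\mathbb D')\cup\{0\}$, which is again Borel and polar.

*The contradiction.* Suppose that $\varepsilon\in(-1,1)\setminus Z$ and $U_\nu^{f^\varepsilon}\equiv1$. Averaging $\nu$ with its image under $y\mapsto-y$ preserves this equation, so we may take $\nu$ to be even. By (9), $M_\varepsilon(x)=\int e^{x\cdot Dy}\,\nu(dy)$. The equation for the potential, continued to $\Sigma$, becomes
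$$
M_\varepsilon(x)+\varepsilon M_\varepsilon(i\theta x)=1-\varepsilon\int P(x\cdot Dy)\,\nu(dy),\qquad x\in\Sigma.\tag{17}
$$
Evaluate this at $x_j':=x_j/(i\theta)\in\Sigma$. Since $\operatorname{Re}x_j'/\rho_j\to e_d/\theta$,
$$
|M_\varepsilon(x_j')|\le\|\nu\|_{\mathrm{TV}}\,e^{|D\operatorname{Re}x_j'|}=e^{(b/\theta+o(1))\rho_j}.
$$
The right side of (17) is a polynomial in $x$, and $\varepsilon\ne0$. It follows that $\psi(\varepsilon)\le b/\theta<c$, contradicting (16).

For $P=0$, the function $f^\varepsilon$ is admissible for every $\varepsilon\in(-1,1)$. For an admissible function, a constant potential of a probability measure equals twice the energy. It is thus positive and can be rescaled to $1$. The remaining assertions now follow from Proposition 1. ∎

**Remark 1.** As $\varepsilon\to0$, the energies converge uniformly, so the singular minimizers converge weakly to $\mu_{\exp,D}$. On the circle their number of atoms therefore tends to infinity. Their total variation distance from $\mu_{\exp,D}$ stays equal to $2$. Below the threshold, Theorem 4 gives convergence of the densities at rate $O(|\varepsilon|)$ in every $C^k$ norm.

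## 4 Consequences for the energy landscape

### 4.1 Generic kernels and generic matrices

Above the threshold, the behavior of the exponential is exceptional.

**Corollary 9 (Generic singularity).** *Let $0<\theta\le1$ and $\theta^2(\kappa^2-1)>1$. For every $\eta\in(0,1)$, the set of $f\in\mathcal F(\eta,\theta)$ for which $(f,D)$ is singular is open and dense.*

*Proof.* Openness is part of Proposition 1. Given $f\in\mathcal F(\eta,\theta)$ and $\delta\in(0,1)$, let $P_0$ be $(1-\delta)$ times a Taylor polynomial of $f-\exp$. Set $\varepsilon_0:=\delta\eta$ and $P:=P_0/\varepsilon_0$. Then $f^\varepsilon\in\mathcal F(\eta,\theta)$ for $0<\varepsilon\le\varepsilon_0$. By Theorem 8, the function
$$
f^{\varepsilon_0}=\exp+P_0+\delta\eta\cos(\theta\,\cdot)
$$
lies in the closure of the singular set. These functions tend to $f$ as $\delta\to0$ and the order of the Taylor polynomial tends to infinity. ∎

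The transition can also be seen with a single kernel by varying the matrix.

**Corollary 10 (The transition at $\sqrt2$).** *For almost every $\varepsilon\in(-1,1)$, the function $f(t)=e^t+\varepsilon\cos t$ has both of the following properties in every dimension $d\ge2$.*

1. *For every $D$ with $\kappa<\sqrt2$, the pair $(f,\beta D)$ is regular for all sufficiently small $\beta>0$.*
2. *The pair $(f,D)$ is singular for all $D$ in an open subset of full Lebesgue measure of the cone $\{D\succ0:\kappa>\sqrt2\}$.*

*Proof.* Part 1 follows from Theorem 4. In a fixed dimension, the nonsingular parameters $(\varepsilon,D)$ with $\kappa>\sqrt2$ form a relatively closed set. By Theorem 8, its section at each $D$ has measure zero. Fubini's theorem and a countable intersection over $d$ give part 2. ∎

### 4.2 Long-time behavior of the flows

The Wasserstein gradient flow of the energy is
$$
\partial_t\mu_t=\operatorname{div}_{\mathbb S^{d-1}}\big(\mu_t\nabla_{\mathbb S^{d-1}}U^f_{\mu_t}\big).\tag{18}
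$$
The normalized self-attention flow replaces $U^f_{\mu_t}$ by its logarithm. It is defined when $f>0$ on $[-a,a]$, which holds for $e^t+\varepsilon\cos(\theta t)$ if $|\varepsilon|<e^{-a}$.

**Corollary 11 (Divergence of the entropy).** *Let $(f,D)$ be singular. For every initial probability measure, all weak limit points of the solution of (18) as $t\to\infty$ have support of surface measure zero, and finite support if $d=2$. The relative entropy of $\mu_t$ with respect to $\sigma$ tends to $+\infty$. If $f>0$ on $[-a,a]$, the same holds for the normalized flow.*

*Proof.* Along (18), the energy decreases at the rate $\mathcal I(\mu_t)$, where $\mathcal I(\mu):=\int|\nabla_{\mathbb S^{d-1}}U_\mu^f|^2\,d\mu$. The functional $\mathcal I$ is continuous on the compact space $\mathcal P(\mathbb S^{d-1})$. The velocity field is bounded, so $t\mapsto\mu_t$ is Lipschitz in the Wasserstein distance. Thus $t\mapsto\mathcal I(\mu_t)$ is integrable and uniformly continuous, and it tends to zero.

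Every limit point is therefore stationary, and Proposition 1 applies to it. If the entropy were bounded along a sequence $t_j\to\infty$, lower semicontinuity would give an absolutely continuous limit point, which is impossible.

For the normalized flow, the integrand in $\mathcal I$ is divided by $U_\mu^f$, which is bounded above and away from zero. The argument is unchanged. ∎

**Remark 2.** Besides the case $\theta^2(\kappa^2-1)=1$, two questions remain open. We do not know whether the exceptional set in Theorem 8 reduces to $\{0\}$ when $P=0$. We also do not know whether the singular minimizers are finitely supported when $d\ge3$.

## References

- Aguilar, J. and Combes, J. M. (1971). A class of analytic perturbations for one-body Schrödinger Hamiltonians. *Comm. Math. Phys.* 22.
- Álvarez-López, A., Geshkovski, B. and Ruiz-Balet, D. (2026). Perceptrons and localization of attention's mean-field landscape. arXiv:2601.21366.
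- Armitage, D. H. (2004). The Dirichlet problem when the boundary function is entire. *J. Math. Anal. Appl.* 291.
- Bilyk, D., Glazyrin, A., Matzke, R., Park, J. and Vlasiuk, O. (2021). Energy on spheres and discreteness of minimizing measures. *J. Funct. Anal.* 280. arXiv:1908.10354.
- Burger, M., Kabri, S., Korolev, Y., Roith, T. and Weigand, L. (2025). Analysis of mean-field models arising from self-attention dynamics in transformer architectures with layer normalization. arXiv:2501.03096.
- Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34.
- Dai, F. and Xu, Y. (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls.* Springer.
- Geshkovski, B., Letrouit, C., Polyanskiy, Y. and Rigollet, P. (2025). A mathematical perspective on transformers. *Bull. Amer. Math. Soc.* 62. arXiv:2312.10794.
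- Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I.* Springer.
- Kachaiev, O., Burger, M., Kabri, S., Korolev, Y. and Roith, T. (2026). Equilibrium measures for anisotropic exponential interaction energies with applications to transformers. arXiv:2611.19518.
- Khavinson, D. and Shapiro, H. S. (1992). Dirichlet's problem when the data is an entire function. *Bull. London Math. Soc.* 24.
- Ransford, T. (1995). *Potential Theory in the Complex Plane.* Cambridge University Press.
- Reed, M. and Simon, B. (1980). *Methods of Modern Mathematical Physics I: Functional Analysis.* Academic Press.
- Render, H. (2008). Real Bargmann spaces, Fischer decompositions, and sets of uniqueness for polyharmonic functions. *Duke Math. J.* 142.
- van den Berg, P. M. and Fokkema, J. T. (1979). The Rayleigh hypothesis in the theory of diffraction by a cylindrical obstacle. *IEEE Trans. Antennas Propag.* 27.
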